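\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\textbf{A Fourth-Moment Proof of Consistency for a Bayesian
Nonparametric Test of Multivariate Normality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the consistency theorem behind the normality test of
Al-Labadi, Fazeli Asl and Saberi. The theorem describes the almost sure behavior
of the Anderson-Darling distance between a Dirichlet process posterior and the
chi-square distribution. This distance is a squared Hilbert norm, and both the
Dirichlet process and the empirical distribution are weighted averages of
independent point masses. Expanding one fourth power therefore yields all four
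parts of the theorem, and it avoids a divergent integral in the original
argument. The same expansion gives the exact prior variance of the distance. The
theorem is also extended to allow for the dependence among sample Mahalanobis
distances.

\vspace{9pt}\noindent\textsc{Keywords:} Anderson-Darling distance, Dirichlet
process, Fourth moment, Mahalanobis distance, Posterior consistency.
\end{abstract}

\section{Introduction}

Many multivariate procedures rely on normality, and a familiar way to check it is
to compare the squared Mahalanobis distances $d=(d_1,\ldots,d_n)$ of an
$m$-variate sample with the chi-square distribution on $m$ degrees of freedom.
Let $G$ be the cumulative distribution function (cdf) of that distribution.
Koziol \cite{Koziol} studied frequentist tests of this kind; see Henze
\cite{Henze} for a review. Al-Labadi, Fazeli Asl and Saberi \cite{AFS} proposed a
Bayesian version. They center a Dirichlet process prior at $G$ and examine the
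Anderson-Darling distance $d_{AD}(P_d,G)$ between the posterior process $P_d$ and
$G$. Their main theoretical result \cite[Lemma 5]{AFS} has four parts. The
distance tends to zero almost surely as the prior concentration grows. It does
the same as $n$ grows under the null hypothesis. Under an alternative it stays
away from zero, and so does its posterior expectation.

Several related results are available. Al-Labadi and Evans \cite[Lemma 4]{AE}
treated the Cram\'er-von Mises distance, using the uniform posterior consistency
results of James \cite{James}, P\'olya's theorem and an inequality of Choi and
Bulgren \cite{Choi}. Dellaporta et al.\ \cite{Dellaporta} and Fazeli-Asl et al.\
\cite{FZL} studied Dirichlet process posteriors in another Hilbert norm, the
maximum mean discrepancy. They assume a bounded kernel, which excludes the
Anderson-Darling distance. Sch\"otz \cite[Section 3.4]{Schotz} obtained mean
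squared error bounds for Dirichlet process means, in Hilbert spaces and more
general spaces, by conditioning on the weights of the process.

The only argument I know for the theorem itself is the one in
\cite[Appendix C]{AFS},\footnote{All references are to the arXiv text. I have not
seen the later journal version \cite{AFS2}.} which adapts that of \cite{AE} and
uses the same three tools. For the first two parts, it bounds $d_{AD}$ by a
uniform distance multiplied by $\int dG/(G(1-G))$. This integral is infinite, so
the bound does not give convergence. In the present paper, all four parts are
deduced from a single moment computation, and none of the three tools is needed.
The method is Cantelli's fourth-moment proof of the strong law of large numbers
\cite[Theorem 6.1]{Billingsley}, carried out in a Hilbert space. Conditioning on
the weights is as in \cite{Schotz}, and their moments come from the urn of
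Blackwell and MacQueen \cite{BM}. These devices are all known. What is added here
is the observation that they suffice: the infinite weight enters only through the
finite integral $\int_0^1\log^2[u(1-u)]\,du$.

Section 2 records what is needed about the Dirichlet process, and Section 3
states the moment bound. Section 4 applies it to the prior, to the posterior and
to estimated Mahalanobis distances. Section 5 concludes. The proof of the main
theorem consists of Appendices A and C. Appendices B and D prove additional
results on which it does not depend.

\section{Dirichlet process}

Probability measures on $\mathbb R$ are identified with their cdf's, so that
$\delta_x(t)=1\{x\le t\}$. Two facts from Ferguson \cite{Ferguson} are used.
First, a Dirichlet process $Q\sim DP(b,H)$, with concentration $b>0$ and base
measure $H$, can be represented as
\begin{equation}\label{series}
Q=\sum_i J_i\delta_{X_i},
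\end{equation}
where the $X_i$ are i.i.d.\ from $H$ and independent of the weights. The weights
are nonnegative, sum to one, and have a joint law that depends only on $b$.
Second, given a sample $Z_1,\ldots,Z_r$ from $Q$, the process is again Dirichlet,
with concentration $b+r$ and base measure
$(bH+\sum_{i\le r}\delta_{Z_i})/(b+r)$. In particular, this base measure is the
conditional law of the next draw $Z_{r+1}$.

Put
\[
p_2=E\sum_iJ_i^2,\qquad p_4=E\sum_iJ_i^4,\qquad
p_{22}=E\sum_{i\ne j}J_i^2J_j^2 .
\]
To evaluate these numbers we may take $H$ continuous. They are then the
probabilities of $Z_1=Z_2$, of $Z_1=Z_2=Z_3=Z_4$ and of $Z_1=Z_2\ne Z_3=Z_4$.
Making the draws one at a time gives
\begin{equation}\label{weights}
p_2=\frac1{b+1},\qquad
p_4=\frac1{b+1}\cdot\frac2{b+2}\cdot\frac3{b+3},\qquad
p_{22}=\frac1{b+1}\cdot\frac b{b+2}\cdot\frac1{b+3}.
\end{equation}
The empirical cdf of $b$ independent observations from $H$ also has the form
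\eqref{series}, with $b$ weights equal to $1/b$. For it, $p_4=b^{-3}$ and
$p_{22}=(b-1)b^{-3}$. In both cases,
\begin{equation}\label{three}
p_4+3p_{22}\le 3/b^2 .
\end{equation}

\section{Bounding the distance}

Let $dw=dG/(G(1-G))$. Write $\|\cdot\|$ for the norm of $L^2(w)$ and
$\|\cdot\|_G$ for that of $L^2(G)$. The Anderson-Darling distance \cite{AD}
between a cdf $Q$ and $G$ is
\begin{equation}\label{AD}
d_{AD}(Q,G)=\|Q-G\|^2\ \ge\ 4\|Q-G\|_G^2,
\end{equation}
where the inequality holds because $G(1-G)\le1/4$. The right side is positive
unless $Q=G$, since cdf's are right continuous and $G$ has a positive density on
$(0,\infty)$.

Although $w$ has infinite mass, a point mass at $x>0$ lies at a finite distance
from $G$. Put $L(x)=-\log[G(x)(1-G(x))]$. Substituting $u=G(t)$ gives
\begin{equation}\label{point}
\|\delta_x-G\|^2=\int_0^{G(x)}\frac{u}{1-u}\,du+\int_{G(x)}^1\frac{1-u}{u}\,du
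=L(x)-1 .
\end{equation}
Moreover, $\int L^2\,dG=\int_0^1\log^2[u(1-u)]\,du<\infty$. The next lemma is the
estimate on which the paper rests.

\begin{lemma}\label{moment}
Let $H$ be any cdf. Let $Q$ be either a $DP(b,H)$ process or the empirical cdf of
$b$ independent observations from $H$. Then
\[
E\|Q-H\|_G^4\le\frac{3}{b^2}
\qquad\text{and}\qquad
E\|Q-H\|^4\le\frac{48}{b^2}\int L^2\,dH .
\]
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

\section{Prior and posterior behavior of the distance}

\subsection{The prior}

The expansion behind Lemma \ref{moment} is exact. It therefore also gives the
following formulas of \cite[Lemma 3]{AFS}, where the variance was found by
integrating a long expression in mixed Dirichlet moments.

\begin{lemma}\label{prior}
If $H$ is continuous and $P\sim DP(a,H)$, then $E\,d_{AD}(P,H)=1/(a+1)$ and
\[
\operatorname{Var}d_{AD}(P,H)=
\frac{2\left((\pi^2-9)a^2+(30-2\pi^2)a+36-3\pi^2\right)}{3(a+1)^2(a+2)(a+3)} .
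\]
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

\subsection{The posterior}

Let $F_n$ be the empirical cdf of $d=(d_1,\ldots,d_n)$. Under the prior
$DP(a,G)$, the posterior process is
\[
P_d\mid d\sim DP(a+n,H_d),\qquad H_d=\frac{aG+nF_n}{a+n}.
\]
As in \cite[Appendix C]{AFS}, the $d_i$ are first regarded as a sample from a
distribution $P_{true}$ on $(0,\infty)$, and the null hypothesis is
$\mathcal H_0:P_{true}=G$. Section 4.3 removes this idealization.

\begin{theorem}[{\cite[Lemma 5]{AFS}}]\label{main}
In part (i), let $d_1,\ldots,d_n>0$ be fixed. In parts (ii)--(iv), let $a>0$ be
fixed and let $d_1,d_2,\ldots$ be i.i.d.\ from $P_{true}$. The following
statements hold almost surely.
\begin{enumerate}
\item[(i)] $d_{AD}(P_d,G)\to0$ as $a\to\infty$.
\item[(ii)] If $P_{true}=G$, then $d_{AD}(P_d,G)\to0$ as $n\to\infty$.
\item[(iii)] If $P_{true}\ne G$, then $\liminf_{n\to\infty}d_{AD}(P_d,G)>0$.
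\item[(iv)] If $P_{true}\ne G$, then
$\liminf_{n\to\infty}E\left(d_{AD}(P_d,G)\mid d\right)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

An almost sure limit refers to a joint law for the processes $P_d$ as $n$ or $a$
varies, and \cite{AFS} does not fix one. Parts (ii)--(iv) are proved here for
\emph{every} joint law. So is part (i), along any sequence $a_k$ with
$\sum_ka_k^{-2}<\infty$. This includes $a_k=kc$, which is how the limit
$a\to\infty$ is read in \cite[Corollary 4]{AFS}. Part (i) is also proved for
$a\to\infty$ through all real values, when the processes are built in the usual
way from one gamma process.

\subsection{Estimated Mahalanobis distances}

Let $\mathbf Y_1,\mathbf Y_2,\ldots$ be i.i.d.\ from a distribution $F$ on
$\mathbb R^m$ that is not concentrated on an affine hyperplane. Let
$\overline{\mathbf Y}$ and $S$ be the sample mean and covariance matrix of the
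first $n$ observations. Almost surely $S$ is invertible for all large $n$, and
the test is applied to
\begin{equation}\label{mah}
d_i=(\mathbf Y_i-\overline{\mathbf Y})^TS^{-1}(\mathbf Y_i-\overline{\mathbf Y}),
\qquad 1\le i\le n .
\end{equation}
(Put $d_i=1$ when $S$ is singular.) These variables are dependent and change with
$n$. Let $\mathcal F^*$ be the class of $F$ that have a finite mean
$\boldsymbol\mu$ and covariance matrix $\Sigma$, and for which
$(\mathbf Y_1-\boldsymbol\mu)^T\Sigma^{-1}(\mathbf Y_1-\boldsymbol\mu)$ has cdf
$G$. It contains every nonsingular normal distribution.

\begin{theorem}\label{estimated}
Let $d$ be given by \eqref{mah} and let $a>0$ be fixed.
\begin{enumerate}
\item[(i)] If $F\in\mathcal F^*$, then $d_{AD}(P_d,G)\to0$ almost surely as
$n\to\infty$.
\item[(ii)] If $F\notin\mathcal F^*$, then the lower limits in parts (iii) and
(iv) of Theorem \ref{main} are almost surely positive.
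\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix D.
\end{proof}

Part (ii) needs no moment assumption, so it covers the Cauchy alternatives
simulated in \cite{AFS}. Its hypothesis cannot be weakened to non-normality of
$F$, for the well-known reason that chi-square distances do not imply normality.
For example, let $m\ge2$, let $R^2$ have cdf $G$, and let $\mathbf V$ be
independent of $R$ and uniform on the $2m$ signed coordinate vectors. The law of
$R\mathbf V$ belongs to $\mathcal F^*$ and is not normal.

\section{Conclusion}

The four parts of the consistency theorem of \cite{AFS} follow from one
fourth-moment bound, applied to the posterior process and to the empirical cdf.
The identity underlying the bound also gives the prior variance. When the
Mahalanobis distances are estimated, the posterior distance tends to zero exactly
for the populations in $\mathcal F^*$.

\begin{appendices}

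\section{Proof of Lemma \ref{moment}}

By \eqref{series}, $Q-H=\sum_iJ_i\eta_i$, where the functions
$\eta_i=\delta_{X_i}-H$ are i.i.d., have mean zero and are independent of the
weights. Clearly $\|\eta_1\|_G\le1$. For the other norm we may assume that
$\int L^2\,dH<\infty$. With $\xi=\delta_{X_1}-G$ we have $\eta_1=\xi-E\xi$, so the
triangle inequality, Jensen's inequality and \eqref{point} give
\[
E\|\eta_1\|^4\le16\,E\|\xi\|^4\le16\int L^2\,dH .
\]

Now let $\|\cdot\|_*$ be either norm, with inner product
$\langle\cdot,\cdot\rangle$, and expand
\[
\|Q-H\|_*^4=\sum_{i,j,k,l}J_iJ_jJ_kJ_l\,
\langle\eta_i,\eta_j\rangle\langle\eta_k,\eta_l\rangle .
\]
Expectations may be taken term by term, because
$E(\sum_iJ_i\|\eta_i\|_*)^4\le E\|\eta_1\|_*^4<\infty$ by convexity. A term in
which some index occurs exactly once has mean zero. In the remaining terms, the
indices are all equal or form two pairs. Hence
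\begin{equation}\label{identity}
E\|Q-H\|_*^4=p_4\,E\|\eta_1\|_*^4
+p_{22}\left[(E\|\eta_1\|_*^2)^2+2E\langle\eta_1,\eta_2\rangle^2\right].
\end{equation}
By the Cauchy-Schwarz inequality, the bracket is at most $3E\|\eta_1\|_*^4$. Thus
\eqref{three} gives $E\|Q-H\|_*^4\le3b^{-2}E\|\eta_1\|_*^4$, and both claims
follow. \qed

\section{Proof of Lemma \ref{prior}}

Formulas \eqref{point} and \eqref{identity} use only the continuity of $G$, so we
may write $G$ for $H$. By \eqref{point}, $\|\eta_1\|^2=-1-\log U-\log(1-U)$ with
$U$ uniform on $(0,1)$. We have $E\log U=-1$, $E\log^2U=2$ and
\[
E[\log U\log(1-U)]=\sum_{j\ge1}\frac1{j(j+1)^2}=2-\frac{\pi^2}6 .
\]
Therefore $E\|\eta_1\|^2=1$ and $E\|\eta_1\|^4=5-\pi^2/3$. The cross terms in
$\|\sum_iJ_i\eta_i\|^2$ have mean zero, so $E\,d_{AD}(P,G)=p_2=1/(a+1)$.

For $s\le t$ we have $E[\eta_1(s)\eta_1(t)]=u(1-v)$, where $u=G(s)$ and $v=G(t)$.
Squaring this and integrating against $dw(s)\,dw(t)$ gives
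\[
E\langle\eta_1,\eta_2\rangle^2
=2\int_0^1\frac{1-v}{v}\int_0^v\frac{u}{1-u}\,du\,dv
=2\sum_{j\ge2}\frac1{j^2(j+1)}=\frac{\pi^2}3-3 .
\]
By \eqref{weights} and \eqref{identity},
\[
E\left[d_{AD}(P,G)^2\right]=\frac{30-2\pi^2+a(2\pi^2/3-5)}{(a+1)(a+2)(a+3)} .
\]
Subtracting $(a+1)^{-2}$ gives the variance. \qed

\section{Proof of Theorem \ref{main}}

We use Cantelli's observation: if $\sum_kEW_k^4<\infty$, then
$\sum_kW_k^4<\infty$ almost surely, and so $W_k\to0$ almost surely. No
independence is required. Since $H_d-G=\frac n{a+n}(F_n-G)$,
\begin{equation}\label{split}
\|P_d-G\|\le\|P_d-H_d\|+\frac n{a+n}\|F_n-G\| .
\end{equation}
Lemma \ref{moment}, applied conditionally on $d$, gives
\begin{equation}\label{cond}
E\left(\|P_d-H_d\|^4\mid d\right)\le\frac{48}{(a+n)^2}\int L^2\,dH_d .
\end{equation}

\medskip\noindent\emph{Part (i).} Here
$\int L^2\,dH_d\le\int L^2\,dG+\max_iL(d_i)^2$ for every $a$. By \eqref{cond},
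the first term on the right of \eqref{split} tends to zero almost surely along
any sequence with $\sum_ka_k^{-2}<\infty$. The second term tends to zero because
$\|F_n-G\|$ is fixed, and is finite by \eqref{point}.

\medskip\noindent\emph{Part (ii).} Here $E\int L^2\,dH_d=\int L^2\,dG$. By
\eqref{cond}, and by Lemma \ref{moment} applied to $F_n$, both terms on the right
of \eqref{split} have fourth moment $O(n^{-2})$. So both tend to zero almost
surely.

\medskip\noindent\emph{Parts (iii) and (iv).} Whatever the law of the data, Lemma
\ref{moment} gives $E\|P_d-H_d\|_G^4\le3/n^2$, so $\|P_d-H_d\|_G\to0$ almost
surely. Also, $|H_d-F_n|\le a/(a+n)$, and Jensen's inequality gives
$E(\|P_d-G\|_G^2\mid d)\ge\|H_d-G\|_G^2$. By \eqref{AD}, both lower limits are
therefore almost surely at least
\begin{equation}\label{lower}
4\liminf_{n\to\infty}\|F_n-G\|_G^2 .
\end{equation}
For i.i.d.\ data, Lemma \ref{moment} also gives
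$E\|F_n-P_{true}\|_G^4\le3/n^2$. Hence \eqref{lower} almost surely equals
$4\|P_{true}-G\|_G^2$, which is positive. \qed

\medskip\noindent\emph{Supplement: part (i) through all real values of $a$.} Let
$\gamma$ be a gamma random measure on $(0,\infty)\times\mathbb R$ with shape
measure $ds\,dG(x)$ and unit scale. Let $E_1,\ldots,E_n$ be i.i.d.\ standard
exponential variables, independent of $\gamma$. Put
\[
M_a=\gamma((0,a]\times\cdot\,)+\sum_{i=1}^nE_i\delta_{d_i},
\]
and let $T_a$ be its total mass. Then $P^{(a)}=M_a/T_a\sim DP(a+n,H_d)$, because
normalized independent gamma variables have a Dirichlet distribution. For an
integer $k\ge1$ and $k\le a\le k+1$, the triangle inequality gives
\[
\|M_a-T_aG\|\le\|M_k-T_kG\|+R_k,\qquad
R_k=\int\|\delta_x-G\|\,(M_{k+1}-M_k)(dx).
\]
Since $T_a\ge T_k$, it follows that $\|P^{(a)}-G\|\le\|P^{(k)}-G\|+R_k/T_k$. The
first term tends to zero by the case $a_k=k$. The $R_k$ are i.i.d., with finite
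mean by \eqref{point}. The strong law thus gives $R_k/k\to0$ and $T_k/k\to1$
almost surely, so the second term tends to zero as well. \qed

\section{Proof of Theorem \ref{estimated}}

The bounds \eqref{split}, \eqref{cond} and \eqref{lower} hold for arbitrary data,
so only the distances \eqref{mah} need to be studied. All limits below are almost
sure, and $C$ denotes nonrandom constants.

When $F$ has finite second moments, affine invariance allows us to take
$\boldsymbol\mu=0$ and $\Sigma=I$. Let $\epsilon_n$ be the larger of
$|S^{-1/2}\overline{\mathbf Y}|$ and the operator norm of $S^{-1/2}-I$. Then
$\epsilon_n\to0$ by the strong law, and
\begin{equation}\label{perturb}
\bigl|\sqrt{d_i}-|\mathbf Y_i|\bigr|\le\epsilon_n(1+|\mathbf Y_i|).
\end{equation}
Let $F_n^0$ be the empirical cdf of $|\mathbf Y_1|^2,\ldots,|\mathbf Y_n|^2$.

\medskip\noindent\emph{Part (i).} Here $|\mathbf Y_i|$ has the chi distribution,
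which has a bounded density and a Gaussian tail. For all large $n$,
\[
\epsilon_n\le n^{-1/3},\qquad \sup|F_n^0-G|\le n^{-1/3},\qquad
\max_{i\le n}|\mathbf Y_i|\le\log n,\qquad
\min_{i\le n}|\mathbf Y_i-\overline{\mathbf Y}|\ge n^{-3}.
\]
The first bound follows from the law of the iterated logarithm, applied to the
coordinates of $\mathbf Y_i$ and their pairwise products. The other three fail
with summable probabilities. For the second, use the Dvoretzky-Kiefer-Wolfowitz
inequality $\Pr(\sup|F_n^0-G|>x)\le Ce^{-2nx^2}$ \cite{DKW}. For the third, use
the Gaussian tail and a union bound. For the fourth, let
$\overline{\mathbf Y}_{-i}$ be the mean of the other $n-1$ observations, which is
independent of $\mathbf Y_i$. Then
$|\mathbf Y_i-\overline{\mathbf Y}|\ge
\frac12\bigl||\mathbf Y_i|-|\overline{\mathbf Y}_{-i}|\bigr|$. As the chi density
is bounded, this is below $n^{-3}$ with probability $O(n^{-3})$, and a union
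bound applies again.

By these bounds and \eqref{perturb},
$\max_i\bigl|\sqrt{d_i}-|\mathbf Y_i|\bigr|=O(n^{-1/3}\log n)$. Since the chi
density is bounded, it follows that $\sup|F_n-G|=O(n^{-1/3}\log n)$. The bounds
also give $n^{-3}/2\le\sqrt{d_i}\le2\log n$ for all $i\le n$ when $n$ is large.
The estimates $G(x)\ge\min(x,1)^{m/2}/C$ and $1-G(x)\ge e^{-x}/C$ then show that
\[
\Lambda_n:=\max_{i\le n}L(d_i)\le C\log^2n\quad\text{for all large }n .
\]
The substitution used in \eqref{point} gives $\int|\delta_x-G|\,dw=L(x)$. Hence
\[
\|F_n-G\|^2\le\sup|F_n-G|\int|F_n-G|\,dw\le\Lambda_n\sup|F_n-G|\to0 .
\]
By \eqref{cond}, the variable $\|P_d-H_d\|\,1\{\Lambda_n\le C\log^2n\}$ has
fourth moment $O(n^{-2}\log^4n)$, which is summable. Thus $\|P_d-H_d\|\to0$, and
\eqref{split} proves part (i).

\medskip\noindent\emph{Part (ii).} It suffices to show that \eqref{lower} is
positive. Suppose first that $F$ has finite second moments. By \eqref{perturb},
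$n^{-1}\sum_i\bigl|\sqrt{d_i}-|\mathbf Y_i|\bigr|\to0$. So $F_n$ has the same
weak limit as $F_n^0$, namely the cdf $P_{true}\ne G$ of $|\mathbf Y_1|^2$. The
convergence is pointwise off a countable set, and bounded convergence gives
$\|F_n-G\|_G\to\|P_{true}-G\|_G>0$.

Now suppose that $E|\mathbf Y_1|^2=\infty$. Put $s_n=n^{-1}\sum_i|\mathbf Y_i|$
and $q_n=(n^{-1}\sum_i|\mathbf Y_i|^2)^{1/2}$, so that $q_n\to\infty$. For every
$K>0$, the Cauchy-Schwarz inequality gives
\[
s_n\le K+q_n\left(n^{-1}\#\{i\le n:|\mathbf Y_i|>K\}\right)^{1/2},
\]
and therefore $s_n=o(q_n)$. The largest eigenvalue $\lambda$ of $S$ satisfies
$m\lambda\ge\operatorname{tr}S\ge q_n^2-s_n^2$, so $s_n/\sqrt\lambda\to0$.

Let $z_{i1},\ldots,z_{im}$ be the coordinates of
$S^{-1/2}(\mathbf Y_i-\overline{\mathbf Y})$ in an orthonormal eigenbasis of $S$
whose first vector belongs to $\lambda$. Then $d_i=\sum_jz_{ij}^2$, and
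$n^{-1}\sum_iz_{ij}^2\le1$ for each $j$. Also,
$n^{-1}\sum_i|z_{i1}|\le2s_n/\sqrt\lambda\to0$. Since
$\min(d_i,K)\le\sqrt K|z_{i1}|+\sum_{j\ge2}z_{ij}^2$,
\[
\int_0^K(1-F_n(t))\,dt=\frac1n\sum_{i=1}^n\min(d_i,K)\le m-1+o(1).
\]
If \eqref{lower} were zero, a subsequence of $F_n$ would converge to $G$ almost
everywhere on $(0,\infty)$. Bounded convergence would then give
$\int_0^K(1-G(t))\,dt\le m-1$ for every $K$. This is impossible, because $G$ has
mean $m$. \qed

\end{appendices}

\end{document}
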